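# Towards Sample-Optimal Use of Evolvable Learnware Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

An evolvable learnware specification lists a model's losses on the $C$ tasks in a market. A user turns $m$ unlabeled points into weights on these tasks, without seeing the losses, and the market scores each model by an inner product. We determine, up to logarithmic factors, how accurate this design can be. We assume a bounded loss with RKHS norm at most $U$, a finite input space of any size, exact specifications, models that are correct on their own tasks, and a user whose task is a mixture of the market's tasks. Let $V=\min\{U,\sqrt C\}$ exceed an absolute constant.

Every rule with nonnegative weights has worst-case error $\Omega(\min\{1,V/\sqrt m\})$, and this is tight. The same holds for signed weights that are linear in the empirical distribution. Dropping both restrictions gives a quadratic saving in the dependence of the sample size on $V$. Our rule, which chooses a new kernel after each sample point, estimates each model's loss with error at most $2/\sqrt m+2V/m$. No rule can improve this by more than a factor $O(\log 2m)$ while the bound is below one. The lower bounds also hold for the excess loss of the identified model, for which our upper bound grows by a factor $O(\log C)$.

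## 1 Introduction

The *learnware paradigm* (Zhou 2016; Zhou and Tan 2024) lets users reuse models that others have trained. Each model enters a market with a specification, usually a Reduced Kernel Mean Embedding (RKME) of its training distribution. Early identification methods compared these specifications with the user's data (Wu et al. 2023; Zhang et al. 2021).

Liu, Tan, and Zhou (2024) introduced Evolvable Learnware Specification with Index (ELSI). It evaluates each model $f$ on every RKME in the market and stores the results in a vector $L_f\in\mathbb R^C$. Because the user cannot see $L_f$ and the market cannot see the user's data, identification takes two steps. The user projects her empirical kernel mean onto the convex hull of the RKMEs and reports the weights $\hat w$. The market then minimizes $\hat w^\top L_f$. Their Theorem 4.1 has a term of order $U/\sqrt m$ for a user with $m$ points, where the hidden factor $U$ bounds the RKHS norms of the loss functions. This factor can grow as the market admits more diverse models.

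This raises the question of *how much data a user needs under the two-step design*. If she could evaluate the loss functions, a sample average would have error $1/\sqrt m$, whatever $U$ is. Instead, her weights must work for losses she has never seen. The question has two parts:

- *Can a better kernel, or a better estimate of the mixture weights, remove the factor $U$?*
- *What is the best accuracy that any weights can achieve?*

Earlier work mostly estimates the weights themselves. Iyer, Nath, and Sarawagi (2014) select a kernel for the projection. Kleinberg and Sandler (2008) and Arora et al. (2016) use linear inverses, with errors governed by condition numbers. Bing, Bunea, and Niles-Weed (2022) debias the maximum likelihood weights and prove asymptotic normality. Asking one estimate to serve many functionals is the plug-in property of Bickel and Ritov (2003), and Zhang and Volgushev (2026) prove results of this kind for Gaussian and Poisson mixtures. To our knowledge, the best finite-sample bound previously available for arbitrary components is the projection bound $V/\sqrt m$, where $V=\min\{U,\sqrt C\}$.

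We isolate the sampling error by assuming exact specifications, models that are correct on their own tasks, and a user whose task is a mixture of the market's tasks. For bounded losses on finite input spaces, our contributions are as follows:

- We prove that $V/\sqrt m$ is the optimal order for nonnegative weights and for linear rules. This covers maximum likelihood over the simplex and projection onto the hull or span under any fixed kernel. Classical lower bounds for total variation let the test function depend on the estimate. Ours fix the models before the sample is drawn.
- We give a signed, nonlinear rule with error $O(1/\sqrt m+V/m)$. For general bounded losses, the sample size needed for a small constant error falls from order $C$ to order $\sqrt C$, or to $O(\sqrt C\log C)$ for identification.
- We prove that this rate is optimal among all rules, up to a logarithm.

**Organization.** Sections 2 and 3 fix the tools and the problem. Section 4 states the main theorem and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

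## 2 Preliminary

**Kernel Mean Embedding.** On a finite set $\mathcal X$, we treat functions and signed measures as vectors and write $\nu g=\sum_x\nu(x)g(x)$. A kernel is a positive semidefinite matrix $K$. The embedding of $\nu$ in its reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ is $K\nu$, with squared norm $\|\nu\|_K^2=\nu^\top K\nu$. An RKME approximates this embedding by a few weighted points. It can be exact when its size is at least the size of the support.

**Probabilistic Tools.** We use the Berry–Esseen theorem in the following form (Shevtsova 2011). For $m$ i.i.d. copies of a variable $X$ with variance $s^2>0$, the distribution function of the standardized sum is within $\mathbb E|X-\mathbb EX|^3/(2s^3\sqrt m)$ of the standard normal one.

Also, if $R$ is a linear combination of independent uniform signs with variance $Q$, then for every real $y$,
$$\Pr\big[|R+y|\ge\sqrt Q/2\big]\ge 3/32. \tag{1}$$
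Indeed, $\mathbb ER^4\le3Q^2$ and the Paley–Zygmund inequality give $\Pr[|R|\ge\sqrt Q/2]\ge3/16$, and $R$ is symmetric.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Formulation

**Submitting Stage.** The input space $\mathcal X$ is finite, and no bound below depends on its size. It carries a strictly positive definite kernel $k$ with $k(x,x)\le1$. The loss $\ell$ is a metric with values in $[0,1]$, and $h$ is the ground truth. Developer $c\in[C]$ submits a task distribution $D_c$ on $\mathcal X$, specified exactly, and a model $f_c$ that equals $h$ on the support of $D_c$.

As in ELSI, the function $\ell_{f,f'}(x)=\ell(f(x),f'(x))$ has $\mathcal H_k$-norm at most $U$ for all $f,f'\in\{f_1,\dots,f_C,h\}$. For a function $g$, put $L(g)=(D_cg)_{c\in[C]}$. The evolvable specification of $f$ is
$$L_f=(D_c\,\ell_{f,f_c})_{c\in[C]}=L(\ell_{f,h}).$$

**Deploying Stage.** The user has i.i.d. points $x_1,\dots,x_m$ from an unknown mixture $P$ of $D_1,\dots,D_C$. A *rule* maps the tasks, $k$, $U$ and the sample to a vector $\hat w\in\mathbb R^C$, possibly at random. It sees neither the models nor the vectors $L_f$. The market returns the model $\hat f$ that minimizes $\hat w^\top L_f$, breaking ties by the smallest index.

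A rule is *nonnegative* if $\hat w\ge0$ always. ELSI's weights are of this kind, whichever anchors its tree supplies. A rule is *linear* if $\hat w=\frac1m\sum_tu(x_t)$ for a deterministic map $u:\mathcal X\to\mathbb R^C$, which may depend on the tasks, $k$, $U$ and $m$. Examples are projection onto the span of the RKMEs and its ridge-regularized versions.

**Risks.** For a class $\mathcal A$ of rules, the characterization risk and the identification risk are
$$\mathcal E_{\mathcal A}=\inf\,\sup\,\max_{c}\ \mathbb E\min\big\{1,\,|\hat w^\top L_{f_c}-P\ell_{f_c,h}|\big\},$$
$$\mathcal R_{\mathcal A}=\inf\,\sup\ \mathbb E\big[P\ell_{\hat f,h}-\min_cP\ell_{f_c,h}\big].$$
The infimum is over rules in $\mathcal A$. The supremum is over all markets and users with the given $C$, $U$ and $m$.

## 4 Our Approach

Section 4.1 states the rates. Section 4.2 analyzes a fixed kernel, and Section 4.3 improves on it by letting the kernel change with the sample.

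### 4.1 The Accuracy of Two-Step Identification

**Theorem 4.1.** *In the setting of Section 3, let $m\ge1$ and let $V=\min\{U,\sqrt C\}$ exceed a sufficiently large absolute constant.*

*(a) If $\mathcal A$ is the class of nonnegative rules or the class of linear rules, then*
$$\mathcal E_{\mathcal A}\asymp\mathcal R_{\mathcal A}\asymp\min\Big\{1,\frac V{\sqrt m}\Big\}.$$

*(b) If $\mathcal A$ is the class of all rules, then*
$$\mathcal E_{\mathcal A}\le\frac2{\sqrt m}+\frac{2V}m,\qquad \mathcal R_{\mathcal A}\lesssim\sqrt{\frac{\log C}m}+\frac{V\log C}m,$$
$$\min\{\mathcal E_{\mathcal A},\mathcal R_{\mathcal A}\}\gtrsim\min\Big\{1,\ \frac1{\sqrt m}+\frac V{m\log 2m}\Big\}.$$

*The lower bounds hold with the Gaussian kernel and the absolute loss.*

For a small characterization error $\eta$, the rules in (a) need $\Theta(V^2/\eta^2)$ points. The best rule needs $1/\eta^2+V/\eta$ points, up to a logarithmic factor.

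### 4.2 Projection with a Fixed Kernel

Call $g$ *admissible* if $\|g\|_\infty\le1$ and $\|g\|_{\mathcal H_k}\le U$. Every $\ell_{f_c,h}$ is admissible. Choose $r\le C$ tasks that form a basis of the span of all tasks, and let $\mathsf D$ be the matrix with these columns. Write $G(K)=\mathsf D^\top K\mathsf D$ for their Gram matrix under a kernel $K$.

**Lemma 4.2.** *There is a kernel $K_0$, depending only on the tasks, $k$ and $U$, with diagonal at most one, such that $G_0=G(K_0)$ is positive definite and*
$$g^\top\mathsf DG_0^{-1}\mathsf D^\top g\le V^2\quad\text{for every admissible }g. \tag{2}$$

*Proof.* If $U\le\sqrt C$, take $K_0=k$. The left side of (2) is then the squared norm of the projection of $g$ onto the span of the embedded tasks, so it is at most $U^2$.

Otherwise we use the argument of Kiefer and Wolfowitz (1960). Let $K_0$ maximize $\ln\det G(K)$ over kernels with diagonal at most one. Since $K=I$ is allowed, $G_0\succ0$. The derivative at $K_0$ towards the kernel $gg^\top$ is $g^\top\mathsf DG_0^{-1}\mathsf D^\top g-r$, and it cannot be positive. ∎

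*Proof of the upper bounds in Theorem 4.1(a).* Let $\hat P$ be the empirical distribution. Let $\tilde P=\sum_c\hat w_cD_c$ be its projection in $\|\cdot\|_{K_0}$ onto the convex hull of the tasks, or onto their span. The first rule is nonnegative, and for $K_0=k$ it is ELSI with all anchors. The second is linear.

By (2) and Cauchy–Schwarz, $|(\tilde P-P)g|\le V\|\tilde P-P\|_{K_0}$ for all admissible $g$ at once. Projection does not increase the distance to $P$, and $\mathbb E\|\hat P-P\|_{K_0}^2\le1/m$. The excess loss is at most twice the largest score error, so both risks are at most $2V/\sqrt m$. Both are also at most one. ∎

### 4.3 Making the Kernel Evolve

Projecting a single point onto the span gives an unbiased estimate of $P$, but the resulting score can be of order $V$. This reflects the classical fact that the best projection onto an $r$-dimensional subspace of a normed space can have norm of order $\sqrt r$ (Sobczyk 1941). However, unbiasedness survives if the kernel depends on *earlier* points. We therefore enlarge the kernel along the functions on which earlier estimates were large.

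Let
$$\mathcal K=\{K\succeq0:\ K_{xx}\le1\text{ for all }x,\ \operatorname{tr}(G_0^{-1}G(K))\le V^2\}.$$
This set is compact and convex. By (2), it contains $gg^\top$ for every admissible $g$. Define
$$\Phi(S)=\max_{K\in\mathcal K}\ \operatorname{tr}(S\,G(K))+4\ln\det G(K_0+K). \tag{3}$$

**Algorithm 1: Weights from an Evolving Kernel**

1. Set $S_0=0$.
2. For $t=1,\dots,m$:
   - Let $K_t$ attain $\Phi(S_{t-1})$, and put $G_t=G(K_0+K_t)$.
   - Put $u_t=G_t^{-1}\mathsf D^\top(K_0+K_t)e_{x_t}$, where $e_x$ is the point mass at $x$.
   - Put $S_t=S_{t-1}+u_tu_t^\top$.
3. Output $\hat w=\frac1m\sum_tu_t$, with weight zero on tasks outside the basis.

The choice of $K_t$ is follow-the-regularized-leader with a log-determinant regularizer, as used by Christiano (2014) for online local learning. What we exploit is that $u_t$ is itself an orthogonal projection in the chosen kernel, so the learner's payoff in each round is at most a constant.

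**Lemma 4.3.** *For every sequence $x_1,\dots,x_m$ and every admissible $g$, the numbers $y_t=u_t^\top\mathsf D^\top g$ satisfy*
$$|y_t|\le\sqrt2\,V,\qquad\sum_{t=1}^my_t^2\le3m+4V^2.$$

*Proof.* The measure $\mathsf Du_t$ is the orthogonal projection of $e_{x_t}$ under $K_0+K_t$, so
$$u_t^\top G_tu_t\le(K_0+K_t)_{x_tx_t}\le2. \tag{4}$$
Since $G_t\succeq G_0$, the first claim follows from (2), (4) and Cauchy–Schwarz.

For the second, fix $K\in\mathcal K$ and write $G=G(K_0+K)$. Optimality of $K_t$ gives
$$\operatorname{tr}\big((G-G_t)(S_{t-1}+4G_t^{-1})\big)\le0.$$
Put $A=G_t^{-1}-u_tu_t^\top/4$. By (4), $A\succ0$ and $\det A\ge1/(2\det G_t)$. Using the optimality condition and $G(K)\preceq G$, we get
$$\operatorname{tr}(S_tG(K))+4\ln\det G\le\operatorname{tr}(S_{t-1}G(K_t))+4\big(r-\operatorname{tr}(GA)+\ln\det G\big).$$
As $\ln\det(GA)\le\operatorname{tr}(GA)-r$, the last bracket is at most $-\ln\det A\le\ln\det G_t+\ln2$. Maximizing over $K$ yields
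$$\Phi(S_t)\le\Phi(S_{t-1})+4\ln2.$$

The trace constraint in $\mathcal K$ gives $\Phi(0)\le4\ln\det G_0+4V^2$. Taking $K=gg^\top$ in (3) gives $\Phi(S_m)\ge\sum_ty_t^2+4\ln\det G_0$. Since $4\ln2<3$, the claim follows. ∎

*Proof of the upper bounds in Theorem 4.1(b).* Write $P=\mathsf Da$. The kernel $K_t$ depends only on $x_1,\dots,x_{t-1}$, so the conditional mean of $u_t$ is $a$. Hence $Z_t=y_t-Pg$ is a martingale difference sequence, and the score error is $\frac1m\sum_tZ_t$. By Lemma 4.3,
$$\mathbb E\Big(\sum_tZ_t\Big)^2\le\mathbb E\sum_ty_t^2\le3m+4V^2,$$
which gives the bound on $\mathcal E_{\mathcal A}$.

For identification, note that $|Z_t|\le5V/2$ and $\sum_tZ_t^2\le8(m+V^2)$ always. For $|\lambda|\le1/(5V)$, apply $e^{z-z^2}\le1+z$, which holds for $|z|\le1/2$:
$$\mathbb E\,e^{\lambda\sum_tZ_t}\le e^{8\lambda^2(m+V^2)}\,\mathbb E\prod_t(1+\lambda Z_t)=e^{8\lambda^2(m+V^2)}.$$
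Thus, for $0<\lambda\le1/(5V)$, the expected maximum of $|\sum_tZ_t|$ over the $C$ models is at most $\ln(2C)/\lambda+8\lambda(m+V^2)$. The best such $\lambda$ makes this at most $6\sqrt{m\ln2C}+11V\ln2C$. Multiplying by $2/m$ bounds the expected excess loss. ∎

**Remark 4.4.** The characterization bound tolerates two departures from Section 3.

First, suppose $P$ is within total variation $\Delta$ of a mixture. As a function of $x_t$, the difference $y_t-g(x_t)$ has mean zero under every mixture and is bounded by $5V/2$. The error therefore grows by at most $5V\Delta$.

Second, suppose instead that each entry of $L_f$ is off by at most $\varepsilon$. The market can replace $L_f$ by a nearest vector, in the maximum norm, of the form $L(g)$ with $g$ admissible. This vector is within $2\varepsilon$ of the true one. Since the true weights lie in the simplex, the error grows by at most $2\varepsilon$, however large the signed weights are.

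## 5 Lower Bounds

### 5.1 From Test Functions to Markets

Put $q=\lfloor V^2/2\rfloor-1$. A *design* is a list of at most $q$ tasks on a set $X$ of at most $q$ points. A mixture $P$ of its tasks is *spread* if it gives mass at most $1/2$ to the support of each task. A *test* is a function $g:X\to[-1,1]$.

**Lemma 5.1.** *Fix a design, one of our three classes $\mathcal A$, and $p,\eta\in(0,1]$. Both risks are $\Omega(p\eta)$ if either condition holds:*

*(i) For every rule in $\mathcal A$ for the design, there are a spread $P$ and a test $g$ with $Pg\ge\eta$ and $\Pr[\hat w^\top L(g)\le0]\ge p$.*

*(ii) $\mathcal A$ consists of all rules or of the nonnegative rules. For every such rule whose weights sum to one, there are a spread $P$ and a test $g$ with $\Pr[|\hat w^\top L(g)-Pg|\ge\eta]\ge p$.*

*Proof.* (i) Add a point $x_0$, and pad the design to $C$ tasks with at least two copies of $e_{x_0}$. Place the points on the real line, far enough apart that the Gaussian kernel matrix is at least $I/2$. Every $[0,1]$-valued function then has squared RKHS norm at most $2(q+1)\le U^2$.

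Given a rule for the padded list, delete its padding coordinates and take the pair $(P,g)$ from the hypothesis. Use the absolute loss on $[0,1]$ and $h=0$. Give each task of the design the model that is $0$ on its support and $1$ elsewhere. Let $f^\pm=(1\pm g)/4$ on $X$ and $f^\pm(x_0)=0$. The last padding task gets $f^-$, and the other padding tasks get $f^+$. Every model is correct on its own task.

Under $P$, the model $f^-$ has loss at most $(1-\eta)/4$. Every other model has loss at least $(1+\eta)/4$. The score of $f^+$ minus that of $f^-$ is $\hat w^\top L(g)/2$. When this is nonpositive, $f^-$ is not selected, and the absolute errors of these two scores sum to at least $\eta/2$. Both risks are therefore at least $p\eta/4$.

(ii) Given any rule in $\mathcal A$, let $s=\sum_c\hat w_c$. Apply the hypothesis to the rule that outputs $\hat w/s$ when $s>0$ and a fixed simplex vector otherwise. With the resulting $(P,g)$, form the tests $g_\pm=(\eta\pm(g-Pg))/3$. Each has mean $\eta/3$.

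If both $\hat w^\top L(g_\pm)$ are positive, then $s>0$ and $|\hat w^\top L(g)/s-Pg|<\eta$. So one of these tests satisfies (i) with parameters $p/2$ and $\eta/3$. ∎

**The Term $1/\sqrt m$.** Take four point masses, $\chi=(1,1,-1,-1)$ and $\eta=1/(2\sqrt m)$. The users $P_\pm=(1\pm\eta\chi)/4$ have Kullback–Leibler divergence $\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2$. By Pinsker's inequality, the laws of their samples are within total variation $2/3$. Hence one of the pairs $(P_\pm,\pm\chi)$ satisfies (i) with $p=1/6$. For each of our classes,
$$\mathcal E_{\mathcal A},\ \mathcal R_{\mathcal A}\gtrsim1/\sqrt m. \tag{5}$$

**Poisson Sampling.** In Sections 5.2 and 5.4 we draw $(P,g)$ from a prior and observe a Poisson process with intensity proportional to $P$. If it has at least $m$ points, the rule receives $m$ of them, chosen and ordered at random. Otherwise it receives a fixed dummy sample. The word *data* covers the process and all randomness used to compute $\hat w$.

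Given the hidden parameters and at least $m$ points, the rule's input is i.i.d. from $P$. To verify (ii), it therefore suffices to show that, with probability at least $p$ over the prior and the data, there are at least $m$ points, $P$ is spread, and the error is at least $\eta$. We write $\hat Y=\hat w^\top L(g)$.

### 5.2 Nonnegative Rules

A rule may concentrate its weight on the tasks for which the evidence is strongest. We arrange that strong evidence comes mostly from tasks on which the test vanishes.

Put $B=\lfloor q/2\rfloor$, $\lambda=\max\{1,m/B\}$, $\beta=1/(10\sqrt\lambda)$ and $\kappa=\tanh2\beta$. On $[B]\times\{\pm1\}$, block $b$ supports two tasks,
$$D_{b,\pm}(b,s)=\frac{e^{\pm2\beta s}}{2\cosh2\beta}.$$
Independently for each block, let $k_b$ take each of the values $\pm1$ with probability $1/20$ and each of $\pm2$ with probability $9/20$. The Poisson intensity at $(b,s)$ is $\lambda e^{\beta k_bs}$. Its normalization $P$ is a mixture of the tasks, and it is spread for $B\ge3$. Let $a_b=k_b$ if $|k_b|=1$, and $a_b=0$ otherwise. The test is $g(b,s)=a_bs$.

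Let $Z$ be the count at $(b,+1)$ minus the count at $(b,-1)$. The likelihood of $k_b$ is proportional to $\exp(\beta k_bZ-2\lambda\cosh\beta k_b)$. We have $\cosh2x\ge2\sqrt2\,|\sinh x|$ and $2\lambda(\cosh2\beta-\cosh\beta)\le4\lambda\beta^2=0.04$. So, for all data,
$$|\mathbb E[a_b\mid\text{data}]|\le\frac{|\sinh\beta Z|}{9\cosh2\beta Z}\,e^{0.04}\le0.041.$$
For simplex weights, $\hat Y=\kappa\sum_ba_b(\hat w_{b,+}-\hat w_{b,-})$. Thus $\mathbb E\hat Y\le0.041\kappa$ and $\hat Y\ge-\kappa$. Markov's inequality applied to $\hat Y+\kappa$ gives $\Pr[\hat Y<0.045\kappa]\ge1/300$.

By Chebyshev's inequality, with probability $1-O(1/B)$ there are at least $m$ points and at least $0.097B$ blocks with $|k_b|=1$. In that case
$$Pg\ge0.097\,\frac{\sinh\beta}{\cosh2\beta}=\frac{0.097\,\kappa}{2\cosh\beta}\ge0.048\kappa.$$
For large $V$, Lemma 5.1(ii) therefore applies with $p=1/600$ and $\eta=0.003\kappa\asymp\min\{1,V/\sqrt m\}$. This proves Theorem 4.1(a) for nonnegative rules. ∎

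### 5.3 Linear Rules

**Hadamard Tasks.** The remaining bounds use an eigenspace of a Hadamard matrix, the classical source of large projection constants (Sobczyk 1941). Let $n$ be a power of two, let $H_0$ be an $n\times n$ Hadamard matrix, and put
$$H=\begin{pmatrix}0&H_0\\H_0^\top&0\end{pmatrix},\qquad v_j=\frac{He_j+\sqrt n\,e_j}{n}.$$
Then $H^2=nI$, $Hv_j=\sqrt n\,v_j$ and $\|v_j\|_2^2=2/n$. On the $4n$ points $(i,s)\in[2n]\times\{\pm1\}$, define $4n$ tasks, indexed by $j\in[2n]$ and $\sigma\in\{\pm1\}$:
$$D_{j,\sigma}(i,s)=\frac{\mathbf 1[i=j]}4\Big(1+\frac{\sigma s}{\sqrt n}\Big)+\frac{|H_{ij}|+\sigma sH_{ij}}{4n}. \tag{6}$$

The *odd part* of a signed measure $\nu$ is the vector $z(i)=\nu(i,+1)-\nu(i,-1)$. The odd part of $D_{j,\sigma}$ is $\sigma v_j/2$. Let $g_j(i,s)=sH_{ij}$. Every linear combination $\nu$ of the tasks, with odd part $z$, then satisfies
$$Hz=\sqrt n\,z,\qquad\nu g_j=\sqrt n\,z(j). \tag{7}$$
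In particular, $D_{j,\sigma}g_j=\sigma/2$.

**Proof for Linear Rules.** For $m<100$, (5) suffices. Otherwise, let $n$ be the largest power of two with $n\le m/100$ and $4n+1\le q$. Take the tasks (6) and a point mass $e_*$ at a new point, where each $g_j$ is set to zero.

Given a linear rule $u$, let $z_x$ be the odd part of $\sum_cu_c(x)D_c$. Define a matrix $\Gamma$ by $\Gamma e_i=(z_{(i,+1)}-z_{(i,-1)})/2$. By (7), $H\Gamma=\sqrt n\,\Gamma$, so
$$\sum_j\sqrt n\,(\Gamma v_j)(j)=\frac{\operatorname{tr}\big(\Gamma(H+\sqrt nI)\big)}{\sqrt n}=2\operatorname{tr}\Gamma.$$
Fix $j$ with $\sqrt n\,(\Gamma v_j)(j)\le2\Gamma_{jj}$. Put $\theta=\frac1{10}\sqrt{n/m}$ and
$$P_\pm=\tfrac12e_*+\tfrac{1\pm\theta}4D_{j,+1}+\tfrac{1\mp\theta}4D_{j,-1}.$$
These mixtures are spread, and $P_\pm g_j=\pm\theta/4$.

The score $\hat w^\top L(g_j)$ is the sample mean of $\varphi(x)=\sqrt n\,z_x(j)$. Let $\mu_\pm$ and $d_\pm$ be the mean and standard deviation of $\varphi$ under $P_\pm$. Since $(P_+-P_-)(i,s)=\theta sv_j(i)/4$,
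$$\mu_+-\mu_-=\tfrac\theta2\sqrt n\,(\Gamma v_j)(j)\le\theta\,\Gamma_{jj}.$$
The points $(j,\pm1)$ each have mass at least $1/16$ under both users, and their values of $\varphi$ differ by $2\sqrt n\,\Gamma_{jj}$. Hence $d_\pm^2\ge n\Gamma_{jj}^2/8$, which gives $\sqrt m(\mu_+-\mu_-)\le0.15(d_++d_-)$. It follows that $\sqrt m\,\mu_+\le0.15d_+$ or $-\sqrt m\,\mu_-\le0.15d_-$.

Use $(P_+,g_j)$ in the first case and $(P_-,-g_j)$ in the second. Let $d$ be the corresponding standard deviation. If $d=0$, the score is surely nonpositive.

Otherwise, every point in the user's support has mass at least $1/(16n)$, so there $\varphi$ is within $4\sqrt n\,d$ of its mean. The Berry–Esseen error is then at most $2\sqrt{n/m}\le0.2$. A standard normal variable is below $-0.15$ with probability more than $0.44$, so the score is nonpositive with probability at least $1/5$.

Lemma 5.1(i) applies with $\eta=\theta/4\asymp\min\{1,V/\sqrt m\}$. This completes Theorem 4.1(a). ∎

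### 5.4 All Rules

We now use many disjoint copies, or blocks, of the Hadamard tasks. On a block that is seen only once, any rule faces the obstruction of Section 5.3. A rule could instead rely on the blocks that are seen several times, and the next lemma prevents this. It uses Chebyshev moment matching, a technique familiar from support size estimation (Wu and Yang 2019).

**Lemma 5.2.** *For every integer $J\ge4$ there is a random pair $(t,a)\in[J^{-2},1]\times\{\pm1\}$ with*
$$\mathbb E[at]\ge\mathbb E[t]/32,\qquad\mathbb E[a\,e^{-t}t^N]=0\quad(2\le N\le J+1).$$

*Proof.* Let $t_0,\dots,t_J$ be the extreme points of the Chebyshev polynomial $T_J$, mapped affinely to $[J^{-2},1]$. Let $\omega_i$ be the value at zero of the $i$-th Lagrange basis polynomial. Then $\sum_i\omega_i\pi(t_i)=\pi(0)$ for every polynomial $\pi$ of degree at most $J$. The signs of the $\omega_i$ alternate, so
$$\sum_i|\omega_i|=T_J\Big(\frac{J^2+1}{J^2-1}\Big)\le\Big(\frac{J+1}{J-1}\Big)^J\le9.$$
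Give $(t_i,\operatorname{sign}\omega_i)$ probability proportional to $|\omega_i|e^{t_i}/t_i$. Then $\mathbb E[ae^{-t}t^N]$ is proportional to $\sum_i\omega_it_i^{N-1}$, which vanishes in the stated range. By Taylor's theorem,
$$\frac{\mathbb E[at]}{\mathbb E[t]}=\frac{\sum_i\omega_ie^{t_i}}{\sum_i|\omega_i|e^{t_i}}\ge\frac{1-9e/(J+1)!}{9e}\ge\frac1{32}.\qquad∎$$

**Parameters.** Let $\delta=10^{-6}$. Let $n_0\ge4$ be a large constant power of two, and let $A_0\ge n_0$ be a large constant integer. Put
$$M=A_0m,\qquad J=\lceil\ln M\rceil,\qquad B=\lceil M/\mathbb E[t]\rceil\le MJ^2.$$
If $4n_0B>q$, then $V\lesssim\sqrt m\log2m$, and (5) already gives the bound. Otherwise, let $n\ge n_0$ be the largest power of two with $n\le M$ and $4nB\le q$. Set
$$\eta=\frac1{24}\sqrt{\frac{\delta n}M}\gtrsim\min\Big\{1,\frac V{m\log2m}\Big\}.$$

**The Prior.** The design consists of $B$ disjoint copies of (6). For each block $b$, draw independently a pair $(t_b,a_b)$ from Lemma 5.2, a uniform index $(j_b,\sigma_b)$, and a uniform sign vector $\xi_b\in\{\pm1\}^{2n}$. The Poisson intensity on block $b$ is $t_bD_{j_b,\sigma_b}$. Dividing by $\tau=\sum_bt_b$ gives $P$. The test is
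$$g(b,i,s)=\tfrac s2\big(a_b\sigma_bH_{ij_b}+\xi_b(i)\big).$$
Its mean is $Pg=Y_0+Y_1$, where
$$Y_0=\frac1{4\tau}\sum_ba_bt_b,\qquad Y_1=\frac1{4\tau}\sum_bt_b\sigma_b\langle\xi_b,v_{j_b}\rangle.$$

Call an outcome *regular* if all of the following hold:

- $M/2\le\tau\le5M/4$ and $\sum_ba_bt_b\ge M/40$;
- there are between $m$ and $2M$ points, with at most $J+1$ in each block;
- $|Y_1|\le\eta$.

The sum $\tau$ and the number of points have mean in $[M,M+1]$, and $\sum_ba_bt_b$ has mean at least $M/32$. All three have variance $O(M)$. Some block has more than $J+1$ points with probability at most $(M+1)/(J+2)!$. Given the $t_b$, the second moment of $Y_1$ is at most $1/(8n\tau)$. By Chebyshev's inequality, regularity fails with probability at most
$$O(1/M)+\frac{M+1}{(J+2)!}+\frac{144}{\delta n^2}\le\frac1{200},$$
once $n_0$ and $A_0$ are large. On regular outcomes, $P$ is spread and $Y_0\ge1/200$.

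**The Posterior.** Fix any data with at most $2M$ points and at most $J+1$ in each block. We show that, conditionally on these data,
$$\Pr\big[\hat Y<1/400\ \text{ or }\ |\hat Y-Y_0|\ge2\eta\big]\ge1/75. \tag{8}$$

Let $z_b$ be the odd part of $\sum_c\hat w_cD_c$ on block $b$. It is determined by the data. By (7),
$$2\hat Y=\sum_bX_b+\sum_b\langle\xi_b,z_b\rangle,\qquad X_b=a_b\sigma_b\sqrt n\,z_b(j_b).$$
A block with $N$ points has likelihood proportional to $e^{-t_b}t_b^N\prod_xD_{j_b,\sigma_b}(x)$. So the pairs $(t_b,a_b)$, the pairs $(j_b,\sigma_b)$ and the vectors $\xi_b$ remain mutually independent, and each $\xi_b$ remains uniform.

If $N=0$, then $\sigma_b$ is uniform and independent of $j_b$. If $2\le N\le J+1$, then $a_b$ is uniform by Lemma 5.2. In both cases $X_b$ is symmetric.

Let $\mathcal I$ be the set of blocks with exactly one point, and denote that point by $(i_b,s_b)$. For $b\in\mathcal I$, the posterior probability of $(j,\sigma)$ is $D_{j,\sigma}(i_b,s_b)$, because (6) sums to one over $(j,\sigma)$. Equations (6) and (7) give
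$$\mathbb E\big[\sigma_b\sqrt n\,z_b(j_b)\big]=\frac{s_b}{2\sqrt n}\big(Hz_b+\sqrt n\,z_b\big)(i_b)=s_bz_b(i_b),$$
$$\mathbb EX_b^2\le\tfrac12\big(n\,z_b(i_b)^2+\|z_b\|_2^2\big).$$
In particular, $|\mathbb EX_b|\le|z_b(i_b)|$. Put
$$Q=\sum_{b\in\mathcal I}\big(n\,z_b(i_b)^2+\|z_b\|_2^2\big).$$

*Case 1: $Q\le\delta n/M$.* Here the score misses the signal. Let $W=\sum_{b\in\mathcal I}X_b$. Since $|\mathcal I|\le2M$, Cauchy–Schwarz gives $(\mathbb EW)^2\le2MQ/n$. Independence gives $\operatorname{Var}W\le Q/2$. So $\mathbb EW^2\le3\delta$ and $\Pr[W\ge1/200]\le0.12$.

The remainder $2\hat Y-W$ is symmetric, so it is positive with probability at most $1/2$. Hence $\hat Y<1/400$ with probability at least $0.38$.

*Case 2: $Q>\delta n/M$.* Here the score is noisy. For $b\in\mathcal I$, both values $(j_b,\sigma_b)=(i_b,\pm1)$ have posterior probability at least $1/8$, since $n\ge4$. We may therefore generate the posterior by marking each block of $\mathcal I$ independently with probability $1/4$. A marked block has $j_b=i_b$ and a fresh uniform sign $\sigma_b$. An unmarked block draws $(j_b,\sigma_b)$ from the remaining posterior mass.

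Condition on everything except these fresh signs and the vectors $\xi_b$ with $b\in\mathcal I$. Then $Y_0$ is fixed, and $2\hat Y$ is a constant plus a linear combination of independent uniform signs, with variance
$$Q'=\sum_{b\text{ marked}}n\,z_b(i_b)^2+\sum_{b\in\mathcal I}\|z_b\|_2^2.$$
As $Q'\le Q$ and $\mathbb EQ'\ge Q/4$, we have $Q'\ge Q/8$ with probability at least $1/7$. By (1), with probability at least $3/224>1/75$,
$$|\hat Y-Y_0|\ge\sqrt{Q'}/4\ge\sqrt Q/12\ge2\eta.$$
This proves (8).

**Completing the Proof.** The event in (8) and regularity hold together with probability at least $\frac1{75}\cdot\frac{199}{200}-\frac1{200}>\frac1{200}$. On such outcomes $Y_0\ge1/200$ and $2\eta\le1/400$, so either alternative in (8) gives $|\hat Y-Y_0|\ge2\eta$. Hence $|\hat Y-Pg|\ge\eta$. Lemma 5.1(ii) and (5) now give the lower bound in Theorem 4.1(b). ∎

## 6 Conclusion

For mixture users, exact specifications and bounded losses, ELSI's sampling rate $U/\sqrt m$ is optimal among nonnegative weights when $U\le\sqrt C$. Signed linear weights do no better. Signed weights from an evolving kernel reach $1/\sqrt m+V/m$, which is the limit of the two-step design up to logarithms.

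The factor $\log2m$ between our characterization bounds remains open, as does the exact dependence on $\log C$ in identification. Algorithm 1 uses all specifications and solves one convex program per sample point. We have not studied its privacy or its use with ELSI's indexes, and we do not determine the optimal rate for users far from the convex hull of the market's tasks.
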